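# How Often Must a Game Be Replayed? A Quadratic Threshold for Efficiently Learning Extensive Form Games, under Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable game solvers fit the payoffs of a zero-sum game to observed play, but it is not known in general when this task can be done efficiently. We study payoffs that are linear in known features of a context, with agents who follow the logit quantal response equilibrium of the reduced normal form at rationality $\lambda$. For arbitrary context distributions, tractability depends on how many times each context is played. We show that 1) on a tree with $N$ nodes, $O(\lambda^2N^2/\varepsilon^2)$ plays per context suffice to predict play within $\varepsilon$ in polynomial time; and 2) if sparse parities with inverse-polynomial noise are pseudorandom, then $\lambda^{2-\gamma}$ plays per context do not suffice, for any $\gamma>0$. For every polynomial bound on the number of contexts, the lower bound holds on a fixed tree with every move observed.

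## 1 Introduction

Ling, Fang and Kolter [2018] proposed to learn a zero-sum game by backpropagating through its quantal response equilibrium (QRE) [McKelvey and Palfrey, 1995]. Their framework combines extensive form games with payoffs that depend on side information. The appeal of this combination is that no situation needs to recur, since evidence is pooled across contexts. Later work made each gradient step much faster [Ling et al., 2019]. Neither paper shows that this method, or any other, learns the game in polynomial time.

Existing guarantees leave this question open. Two-step methods estimate the equilibrium strategies and then solve for the payoffs [Bajari et al., 2010; Liao et al., 2026]. They need many observations of the same or similar situations, or a separate model of the strategies. Other work treats normal form games [Waugh et al., 2011; Barbara et al., 2026] or lets the learner intervene [Bergerault et al., 2026]. The last of these lists estimation from trajectories in dynamic games as an open problem.

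In this paper we determine, under a standard cryptographic assumption, how the number of plays per context must grow with the rationality $\lambda$. For linear payoffs and arbitrary context distributions, **the exponent is 2**. With $O(\lambda^2)$ plays per context, a simple update learns any fixed tree to constant accuracy. With $\lambda^{2-\gamma}$ plays per context, no polynomial-time algorithm learns all trees. The obstacle is computational, because exhaustive search learns our hard games from single plays of linearly many contexts. It is also specific to sequential play, because in matrix games one play per context is enough.

The crux is the lower bound. Hardness of learning is usually proved by placing a decryption circuit among a model's hidden units [Kearns and Valiant, 1994]. A fully observed game has no hidden units: a decision can affect the opponent only through leaves, and the learner sees leaves. We build a game that conceals its own computation. Its equilibrium decrypts instructions that make a few decisions misreport, and the misreports cancel what the truthful decisions reveal.

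The aim resembles that of private circuits [Ishai et al., 2003], except that the masks must arise from the equilibrium they protect. We borrow two cryptographic tools: reading a sparse sample as an encryption of a key bit [Dao et al., 2023], and encrypting functions of the key through randomized encodings [Applebaum, 2011]. Our algorithm adapts perceptron-style updates for generalized linear models [Kakade et al., 2011] and inverse optimization [Bärmann et al., 2017].

## 2 Learning from Contextual Play

### 2.1 The Learning Problem

The game is played on a known tree with $N$ nodes, perfect recall and known chance probabilities. In context $x$, the min player pays $\langle\theta,\phi(x,z)\rangle$ at leaf $z$. The features are known and satisfy $\|\phi(x,z)\|_1\le1$. The parameter $\theta\in[-1,1]^d$ is unknown.

Let $P=P_\theta(x)$ be the payoff matrix of the reduced normal form. For a known $\lambda\ge1$, the QRE is the unique solution of
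$$u\propto\exp(-\lambda Pv),\qquad v\propto\exp(\lambda P^Tu).$$
We call the right-hand sides the *logit responses*. By Theorem 1 of Ling et al. [2018], the QRE corresponds to the saddle point of a convex-concave program in sequence form. It can therefore be approximated in polynomial time. Let $p_\theta(x)$ be the distribution of leaves that it induces.

The learner receives $m$ independent contexts from an unknown distribution $\mathcal D$, with $k$ independent plays of each. It sees every action and every chance move. Given a fresh context $x$, it outputs any distribution $\hat p$ on leaves. Its *error* is $\mathbb E\,\mathrm{TV}(\hat p,p_\theta(x))$.

### 2.2 Monotonicity

We use two forms of the standard monotonicity of regularized zero-sum games.

**Lemma 1.** *Let $(u,v)$ be the QRE of $P$, whose entries lie in $[-1,1]$.*

*(a) If $(\hat u,\hat v)$ is the QRE of $\hat P$, then*
$$\|\hat u-u\|_1^2+\|\hat v-v\|_1^2\le\lambda\big[\hat u^T(P-\hat P)v-u^T(P-\hat P)\hat v\big].$$

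*(b) Suppose the logit responses to $(u^\circ,v^\circ)$ are within $\zeta$ of $u^\circ$ and $v^\circ$ in $\ell_1$. Then $u$ and $v$ are within $(2\lambda+1)\zeta$ of $u^\circ$ and $v^\circ$.*

*Proof.* Let $(\hat u,\hat v)$ be the logit responses to $(u^\circ,v^\circ)$ under $\hat P$. By Pinsker's inequality, the sum of squared distances is at most
$$\langle\hat u-u,\log\hat u-\log u\rangle+\langle\hat v-v,\log\hat v-\log v\rangle,$$
which equals
$$\lambda\big[(\hat u-u)^T(Pv-\hat Pv^\circ)+(\hat P^Tu^\circ-P^Tu)^T(\hat v-v)\big].$$
Taking $(u^\circ,v^\circ)=(\hat u,\hat v)$ gives (a). For $\hat P=P$, the bracket equals $(\hat u-u)^TP(\hat v-v^\circ)+(u^\circ-\hat u)^TP(\hat v-v)$. Hence $\|\hat u-u\|_1+\|\hat v-v\|_1\le2\lambda\zeta$, which gives (b). ∎

### 2.3 A Note on Normal Form Games

Suppose that in context $x_i$ we have pure strategies $a_i,b_i$ for the two players. Write $\bar\phi_i(u,v)$ for the expected feature vector. Start from $\theta^{(1)}=0$. At step $i$, compute the QRE $(\hat u,\hat v)$ of $P_{\theta^{(i)}}(x_i)$ and set
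$$g_i=\bar\phi_i(\hat u,b_i)-\bar\phi_i(a_i,\hat v),\qquad\theta^{(i+1)}=\mathrm{Proj}_{[-1,1]^d}\Big(\theta^{(i)}+\sqrt{d/(4m)}\;g_i\Big).$$
Predict with the QRE of a uniformly random iterate.

Since $\|g_i\|_2\le2$, the regret bound for online gradient descent [Zinkevich, 2003] gives $\sum_i\langle\theta-\theta^{(i)},g_i\rangle\le2\sqrt{dm}$. If $a_i,b_i$ are drawn from the true QRE, the conditional mean of each summand is the bracket in Lemma 1(a). If they can be coupled with such draws except with probability $\beta$, this mean changes by at most $8\beta$. Therefore
$$\text{error}^2\le2\lambda\sqrt{d/m}+8\lambda\beta.\tag{1}$$
In a matrix game a single play supplies $a_i,b_i$ with $\beta=0$.

## 3 Replays in Extensive Form Games

### 3.1 Quadratically Many Replays Suffice

A play of an extensive form game reveals only part of each strategy. We fill in the rest using the fact that a player has weak incentives wherever chance and the opponent rarely lead.

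**Theorem 1.** *For every tree, $\theta$, $\mathcal D$ and $\varepsilon\in(0,1)$, error $\varepsilon$ is achieved in time $\mathrm{poly}(N,d,\lambda,1/\varepsilon)$ from $m=O(\lambda^2d/\varepsilon^4)$ contexts with $k=O(\lambda^2N^2/\varepsilon^2)$ plays each.*

*Proof.* An information set $I$ is visited with probability $o_Iw_I$. Here $o_I$ is its player's own reach probability, and $w_I$ is the total reach due to chance and the opponent.

By perfect recall, the reduced strategies that reach $I$ form a product set: a continuation from $I$, and everything else. Payoffs are additive over the two parts, and the continuation contributes at most $w_I$ in absolute value. So the law of the continuation is within a factor $e^{\pm2\lambda w_I}$ of uniform, and within $2\lambda w_I$ of uniform in total variation.

Give each information set its own batch of $k_0=\lfloor k/N\rfloor$ plays. If the batch visits $I$, copy the action taken at the first visit. Otherwise take the first action of a uniformly random continuation. This defines $a_i,b_i$. Couple them with true draws, separately at each information set. The reduced strategies differ with probability
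$$\beta\le\sum_Io_I\cdot2\lambda w_I\,(1-o_Iw_I)^{k_0}\le\frac{2\lambda N}{k_0}.$$
Now apply (1). Computing equilibria only to accuracy $O(\varepsilon^2/\lambda)$ adds $O(\varepsilon^2)$ to that bound. ∎

### 3.2 Fewer Replays Do Not Suffice

Let $\theta\in\{\pm1\}^d$ be uniform, and fix $g:\{\pm1\}^t\to\{\pm1\}$ and $\delta>0$. A *real sample* is $(l,\,I,\,\theta_l\,g(\theta_I)\,e)$. Here $(l,I)$ is a uniform tuple of $t+1$ distinct indices, and the independent sign $e$ is $-1$ with probability $d^{-\delta}$. A *random sample* has a uniform sign as its last entry.

**Assumption 1.** *For every $s$ there are $t,g,\delta$ such that no polynomial-time algorithm distinguishes $d^s$ real samples from $d^s$ random samples with advantage $1/3$ for all large $d$.*

When $g$ is parity, this is the sparse learning parity with noise (LPN) assumption at an inverse-polynomial noise rate [Alekhnovich, 2003; Dao et al., 2023]. Since noise can be added, it also follows from the conjectured security of Goldreich's generator with the XOR-MAJ predicate [Applebaum and Lovett, 2016; Daniely and Vardi, 2021]. Either conjecture is enough.

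**Theorem 2.** *Suppose Assumption 1 holds. Fix $C\ge1$ and one of the following regimes:*

*(a) $\lambda=d$ and $k=\lceil\lambda^{2-\gamma}\rceil$, for a fixed $\gamma\in(0,1]$;*

*(b) $k$ is any fixed integer, and $\lambda$ is a suitable constant multiple of $\log d$.*

*There is a tree of depth at most six, with chance probabilities, that does not depend on $d$ and has the following property. For suitable efficiently computable features, no polynomial-time learner using $d^C$ contexts has error at most $1/10$ for all $\theta\in\{\pm1\}^d$, all $\mathcal D$ and all large $d$.*

*Proof (Sketch).* The context is a list of ciphertexts under the key $\theta$. Each is decrypted by many redundant decisions, arranged in a finite plane. Each player uses such a decision with a small probability $\rho$. It exposes key bits only when both players use it, so it has influence of order $\rho$ and leaks at rate $\rho^2$.

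The plaintexts spell out orders. These force the decisions on a few lines of the plane to be used often and to give prescribed reports. Lines with different reports meet in at most one point, which makes the orders cheap to enforce. We choose the law of the orders so that any bounded number of plays has the same distribution whatever key bits are read. Such plays can then be simulated, together with the context, without the key. This gives (b).

For (a), we place this game behind two gates, one per player. Each gate opens with probability about $1/\lambda$, so the game is seen about once in $\lambda^2$ plays. It still controls a visible decision, because payoffs are amplified by $\lambda$. The full proof is in the Appendix. ∎

### 3.3 Discussion

Theorem 2 allows arbitrary predictors, so it covers differentiable solvers embedded in any network trained in polynomial time. It also rules out recovering $\theta$, which would permit prediction. In contrast, the standard bound for a finite class shows that maximum likelihood over $\{\pm1\}^d$ reaches error $1/10$ from $O(d)$ contexts with one play each.

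The lower bound is a worst-case statement. The trees are very large constants, some actions are very unlikely, and $\mathcal D$ depends on $\theta$. The two theorems match in the exponent of $\lambda$. We do not claim that the dependence on $N$ or $\varepsilon$ is optimal.

## 4 Conclusion

Under Assumption 1, pooling across contexts cannot replace repetition in sequential games. In the worst case, efficient learning needs $\lambda^{2-o(1)}$ plays of each context, and on a fixed tree $O(\lambda^2)$ are enough. Natural next steps are to identify trees and context distributions for which single plays suffice, and to treat other notions of QRE.

## A Proof of Theorem 2

Apply Assumption 1 with $s=C+4$ to obtain $t,g,\delta$. Choose an odd $r$ with $\delta r/2\ge C+2$. Put $\kappa=\lceil(C+2)/\gamma\rceil$ in regime (a) and $\kappa=k$ in regime (b). After these constants we fix a large integer $n_0$, and only then let $d\to\infty$. All real numbers below are computable, and rounding them to $d$ bits has negligible effect.

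### Part 1: Ciphertexts and Encodings

Let $\theta\in\{\pm1\}^d$ have $\theta_1=1$, and split $\{2,\dots,d\}$ into two halves. An *encryption* of a sign $R$ in a given half consists of:

- $r$ independent uniform tuples $I_1,\dots,I_r$, each of $t$ distinct indices from that half;
- the signs $y_i=R\,g(\theta_{I_i})\,e_i$, with noise $e_i$ as in Assumption 1.

Its *word* is $\xi=(\theta_{I_1},\dots,\theta_{I_r},y_1,\dots,y_r)\in\{\pm1\}^T$, where $T=r(t+1)$. A word decrypts to the majority of the signs $y_i\,g(\theta_{I_i})$. Decryption fails with probability $O(d^{-C-2})$.

Let $H$ be the set of words that decrypt to $+1$, which we call *labels*. For a sign $\sigma$ and a label $\eta$, let $\sigma\circ\eta$ be $\eta$ with its last $r$ entries multiplied by $\sigma$. Every word has a unique such form.

The Hamming distance from a fixed word to $\xi$ is linear in $\theta$, since $\theta_1=1$. Its coefficients are known from the ciphertext and have $\ell_1$ norm at most $T$.

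Define balanced functions of sign strings by $D_0(y)=y$ and $D_{w+1}(\alpha,\beta,y_+,y_-)=\beta D_w(y_\alpha)$, where $\alpha,\beta$ are signs. The following is a standard kind of randomized encoding.

**Lemma 2.** *For every $\psi:\{\pm1\}^w\to\{\pm1\}$ there is a random map $z\mapsto y(z)$ with two properties. Each output coordinate is a constant or $\pm$ one input. For each $z$, the string $y(z)$ is uniform on $D_w^{-1}(\psi(z))$.*

*Proof.* The case $w=0$ is trivial. For the inductive step, write $z=(z',\zeta)$ and draw uniform signs $\alpha_0,\beta_+,\beta_-$. Output $\alpha=\alpha_0\zeta$ and $\beta=\beta_\zeta$. For each sign $\sigma$, let $y_\sigma$ independently encode $z'\mapsto\beta_{\sigma\alpha_0}\psi(z',\sigma\alpha_0)$.

Then $(\alpha,\beta)$ is uniform and $y_\alpha$ encodes $\beta\psi(z)$. The string $y_{-\alpha}$ encodes an independent uniform sign, so it is uniform. ∎

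### Part 2: The Masking Distribution

**Notation.** Until Lemma 5, asymptotic notation refers to $n_0\to\infty$. Put
$$J=4\kappa,\quad Z=J|H|,\quad f(n)=\frac1{1+e^{n_0-n}},\quad\rho=f(0),\quad\nu=\rho^{7/4}.$$
Let $\mathbb F$ be a field whose size $q$ is a power of two in $[\rho^{-3/2},2\rho^{-3/2}]$. Let $B$ be a set of $O(n_0^3)$ *blocks*, specified in Part 3. Fix labels $\boldsymbol\eta=(\eta_i)_{i\in B}$.

**Lemma 3.** *There is $J'$, depending only on $J$, and there are signed measures $\omega_0,\omega_1$ on $\mathcal N=\{n_0,\dots,n_0+J'\}$ such that, for $0\le a,b\le J$,*
$$\omega_0(n^af(n)^b)=\mathbf 1[a=0]\,\rho^b,\qquad\omega_1(n^af(n)^b)=\mathbf 1[a=0,\,b\le1]\,\rho^b.$$
*Moreover $\|\omega_0\|_1=O(n_0^J)$ and $\|\omega_1-\omega_0\|_1=O(n_0^J\rho^2)$.*

*Proof.* Write $n=n_0+i$. The functions $i^a(1+e^{-i})^{-b}$ do not depend on $n_0$. Multiplied by $(1+e^{-i})^J$, they span the same space as the functions $i^ae^{-bi}$. So they are linearly independent on the nonnegative integers, and hence on some $\{0,\dots,J'\}$.

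Any values prescribed on this basis are thus attained by a measure of comparable norm. For $\omega_0$ prescribe $(-n_0)^a\rho^b$. For $\omega_1$, replace the values with $b\ge2$ by zero. ∎

Thus $\omega_0$ imitates evaluation at $n=0$, while $\omega_1$ also kills multiples of $f^2$.

**Lines.** A *point* is an element of $B\times\mathbb F^2$. Choose field elements $\iota_\eta$ for $\eta\in H$, and $\iota_+,\iota_-$, so that the $2|H|$ sums $\iota_\eta+\iota_\sigma$ are distinct. A *line* with label $\eta$ in block $i$ is a set $\{(i,x,\iota_\eta x+y):x\in\mathbb F\}$, where $y\in\mathbb F$. It is *true* if $\eta=\eta_i$. Each point lies on $|H|$ lines, exactly one of them true. The number $L$ of lines satisfies $L\nu=O(n_0^3\rho^{1/4})\le1$.

A *state* of a line consists of a number $h\in[J]$, a coloring $\chi:\mathbb F\to[2^h]$, and a *count* in $\mathcal N$ for each color. A coloring is a polynomial of degree less than $J$ followed by a fixed balanced map to $[2^h]$. The point $(i,x,y)$ receives color $\chi(x)$. Under a uniform polynomial, the colors of any $J$ points of a line are independent and uniform.

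In a *uniform state*, $h$, the polynomial and the counts are all uniform. Choose weights with $\sum_{h=1}^J\alpha_h2^{-hb}=\mathbf 1[b=0]$ for $0\le b<J$. Define the signed measure on states
$$\tau=\sum_h\alpha_h\;(\text{uniform }\chi)\otimes\big(\omega_1^{\otimes2^h}-\omega_0^{\otimes2^h}\big).$$
It has mass zero, and its density relative to the uniform state is at most $\rho^2n_0^{O(1)}$ in absolute value.

**Configurations.** A configuration is drawn in three steps.

1. Draw a set $U$ of at most $Z$ *active* lines, with
$$\Pr[U=W]=\nu^{|W|}\sum_{i=0}^{Z-|W|}\binom{L-|W|}{i}(-\nu)^i.$$
These numbers are nonnegative because $L\nu\le1$. By Möbius inversion, $\Pr[U\supseteq W]=\nu^{|W|}$ for $|W|\le Z$. So any $Z$ lines are active independently, each with probability $\nu$.

2. Give each active line a state, and give each point on an active line an *owner* among the active lines through it. Their joint law is $\sum_{U'}Q_{U,U'}$, where $U'$ ranges over sets of true lines in $U$. The signed product measure $Q_{U,U'}$ is as follows.
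   - Lines of $U\setminus U'$ have uniform states.
   - Lines of $U'$ have states weighted by $\frac{1-\nu}{\nu}\tau$.
   - A point's owner is uniform among the lines of $U\setminus U'$ through it. If there is none, it is the line of $U'$ through it.

3. A *class* is a color of an active line. Take a fixed collection of $G=Z2^J|\mathcal N|$ items, with $Z2^J$ items of each value in $\mathcal N$. Give the classes distinct items whose values equal their counts. Place all items on positions $1,\dots,G$ by a uniform bijection. Let $\pi_j$ be the value at position $j$. The position of a class is that of its item.

Step 2 defines a probability law. Indeed, $Q_{U,\emptyset}$ is one, and each of the fewer than $2^Z$ other terms has mass zero. Each of these also has density $o(1)$ relative to $Q_{U,\emptyset}$, since $\rho^2n_0^{O(1)}/\nu\to0$ and at most $Z^2$ points lie on several active lines.

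**Levels and orders.** An unowned point $c$ of block $i$ has *report* $A_c=\eta_i$ and *levels* $n_{c,0}=0$ and $n_{c,j}=\pi_j$ for $j\ge1$.

An owned point belongs to one class of its owner, say with position $j$. Its report is its owner's label. Its levels are the unowned levels with entries $0$ and $j$ exchanged. In particular, *the multiset of levels is the same at every point of every configuration*.

We describe the levels by *orders*. An order $o$ has an effect $\Delta_o(c,j)\in\{0,\pm1\}$ and a multiplicity $n_o$.

- A *global order* $(j)$ has effect $+1$ at $(c,j)$ for every $c$. Its multiplicity is $\pi_j$.
- A *line order* $(\ell,\chi,\beta,j)$ has effect $+1$ at $(c,0)$ and $-1$ at $(c,j)$, for every $c\in\ell$ of color $\beta$. If $\ell$ is active with coloring $\chi$ and its class $\beta$ has position $j$, the multiplicity is that class's count.
- A *veto* $(\ell,c,j)$, with $c\in\ell$, has effect $-1$ at $(c,0)$ and $+1$ at $(c,j)$. If $\ell$ is active, does not own $c$, and its class containing $c$ has position $j$, the multiplicity is that class's count.

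All other effects and multiplicities are zero. Then $n_{c,j}=\sum_on_o\Delta_o(c,j)$, and
$$\sum_on_o\le K:=(G+Z2^J+Z^2)(n_0+J')=O(n_0).$$

Consider a product $X$ of at most $J$ factors of the forms $f(n_{c,j})$, $n_o$ and $\mathbf 1[A_c=\eta]$. Call $X$ *admissible* if each factor $\mathbf 1[A_c=\eta]$ is accompanied either by $f(n_{c,0})^2$, or by a factor $n_o$ whose line passes through $c$.

**Lemma 4.** *Let $X$ be admissible.*

*(a) $\mathbb E[X\mid\boldsymbol\eta]$ does not depend on $\boldsymbol\eta$.*

*(b) $\mathbb E[X\mid U,\boldsymbol\eta]$ depends on $\eta_i$ only if block $i$ contains a point that occurs in an $f$-factor or a report factor.*

*Proof.* Let $\mathcal L$ consist of the lines named in $X$ and the lines through points named in $X$. Then $|\mathcal L|\le Z$.

*Averaging over the placement.* Fix $U$, the colorings and the owners. The report factors are now constants. If $c$ is owned and its class has count $n$, then $f(n_{c,0})=f(n)$, and for $j\ge1$
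$$f(n_{c,j})=f(\pi_j)+\mathbf 1[\text{the class has position }j]\,\big(\rho-f(n)\big).$$
The multiplicity of a line order or veto is either zero or $n\cdot\mathbf 1[\text{its class has position }j]$.

Expand $X$ accordingly. Each term pins some classes to positions. Consistent pins hold with a probability that depends only on their number. A pinned position has $\pi_j=n$, and the other positions receive random distinct items from the rest. By inclusion–exclusion, the mean of a product over these other positions is a polynomial in sums of the form
$$\sum_{\text{all items}}\psi(\text{value})-\sum_{\text{pinned classes}}\psi(n),$$
where $\psi$ is a monomial in $n$ and $f(n)$.

Averaging therefore turns $X$ into a polynomial $\Phi$ of degree at most $J$ in the variables $n,f(n)$ of the classes. It has three properties.

1. It involves only lines of $\mathcal L$.
2. A line order or veto in $X$ makes $\Phi$ zero or divisible by the corresponding $n$. Each factor $f(n_{c,0})$ at an owned point contributes a factor $f(n)$ to $\Phi$.
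3. Setting a count to $0$, and its $f$ to $\rho$, kills every term that pins that class. Apart from report factors, this has the same effect as leaving the class's points unowned.

*Proof of (b).* Take a line of $U'$ that contains no point of an $f$-factor or report factor. If an order in $X$ names this line, then $\tau$ kills $\Phi$ by property 2 and Lemma 3. Otherwise $\Phi$ does not depend on its state, and $\tau$ has mass zero. So such $U'$ contribute nothing, which proves (b). With property 1, it also shows that $\mathbb E[X\mid U,\boldsymbol\eta]$ depends on $U$ only through $U\cap\mathcal L$.

*Proof of (a).* We may now restrict to $\mathcal L$, where lines are active independently. Put $U_0=U\setminus U'$. The factors $\frac{1-\nu}{\nu}$ turn the weight of $(U_0,U')$ into $\nu^{|U_0|}(1-\nu)^{|\mathcal L|-|U_0|}$.

So we may first draw $U_0$, its uniform states, and the owners of the points it covers. None of this involves $\boldsymbol\eta$, and we condition on it. Each true line outside $U_0$ then independently carries the signed measure "inactive $+\ \tau$", and the other lines outside $U_0$ are inactive. These lines affect neither covered points nor the orders of lines in $U_0$.

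If an order in $X$ names a line outside $U_0$, the result is zero for every $\boldsymbol\eta$, by property 2. Assume that none does.

An uncovered point in block $i$ reports $\eta_i$, whether or not its true line is active. By property 3, an inactive true line thus acts like an active one with counts weighted by $\omega_0^{\otimes2^h}$. Since $\sum_h\alpha_h=1$, the measure "inactive $+\ \tau$" acts as
$$\sum_h\alpha_h\,(\text{uniform }\chi)\otimes\omega_1^{\otimes2^h}.$$

The coloring matters only through the partition it induces on the uncovered named points of the line. Each partition has a probability that is a polynomial in $2^{-h}$ of degree less than $J$. Its constant term is $1$ for the partition into singletons and $0$ otherwise. The weights $\alpha_h$ extract this constant term.

Thus every uncovered named point behaves as a class of its own, with count weighted by $\omega_1$. This description does not mention which lines are true. So $\boldsymbol\eta$ can enter only through a report factor at an uncovered point. In that case admissibility makes $\Phi$ divisible by that point's $f(n)^2$, which $\omega_1$ kills. ∎

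### Part 3: Contexts and the Inner Game

**Contexts.** The *message* of a configuration is a list of $K$ *slots*. It holds $n_o$ copies of each order $o$, padded with blanks and shuffled uniformly. There are $e^{O(n_0)}$ orders, so a slot's content can be written as $n_0^2$ signs. Put
$$b^*=\kappa+1+Z|H|^{\kappa+1},\qquad w=Tb^*.$$

Each sign of the message is decoded by $D_w$ from its own string. Each coordinate of that string is the product of the plaintexts of its own *group* of $2(b^*+1)$ blocks. In every group, $b^*+1$ blocks use each half of the key. These blocks, together with one extra block $0$, form $B$. Hence $|B|=O(n_0^3)$, as promised.

The distribution $\mathcal D_\theta$ is as follows.

1. For every block, draw an encryption of $+1$, conditioned on correct decryption. Let $\eta_i$ be its word.
2. Draw a configuration given $\boldsymbol\eta$, and its message.
3. Draw plaintexts $(R_i)$ uniformly among those that decode to the message. Multiply the signs $y$ of block $i$ by $R_i$, so that its word becomes $\xi_i=R_i\circ\eta_i$.

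The context is the list of ciphertexts. Any $b^*$ plaintexts are uniform and independent of $\boldsymbol\eta$, the configuration and the message.

**Games from tests.** Each player has a set of decision *units*. A *test* is a short interaction that uses at most one unit of each player and ends in a fine.

Chance picks a test and tells each player only which of his units is called on. Neither player sees the other's moves, and recall is perfect. The payoff at a leaf is the fine divided by $\lambda$ and by the test's probability. Thus $\lambda P$ is the sum of the net fines, and logit responses factor over units.

In the *inner game*, both players have the following units.

- A *tally* for each block, which announces a sign.
- A *site* $(c,j)$ for each point $c$ and each $0\le j\le G$, which abstains or votes. For $j=0$ a vote is a sign $\sigma$. If asked afterwards, the site picks a label $\eta$, and thereby reports the word $\sigma\circ\eta$.
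- A *switch*, which is on or off, for each triple consisting of a slot, an assignment of its plaintexts that decodes to an order $o$, and a sign $\sigma$. It *asserts* each of these plaintexts, and also that $R_i=\sigma$ for the block $i$ of $o$. Global orders are assigned to block $0$.

For $c=(i,x,y)$, write $c^\sigma=(i,x,y+\iota_\sigma x)$. Let $\Lambda$ be a scale parameter, and put
$$F_1=\lceil2/\rho\rceil,\qquad F_2=F_1T+2,\qquad F_3=\lceil F_2(q\rho+Z)\rceil+2=O(q).$$
Since $q\rho\ge\rho^{-1/2}$, we can fix $n_0$ so large that the earlier requirements hold and
$$\rho q^2\ge2F_3(K+1)+1,\qquad\rho q^2/4\ge Zq(T+1)+1.\tag{2}$$

Each of the following tests appears twice, once with each player as the payer.

1. **Fee**, for each site. The payer acts at the site and pays $n_0$ if he votes.
2. **Read**, for each site $(c,0)$ in block $i$. Both players act at the site. If both vote, the payer reports a word and pays $\Lambda F_1$ times its distance from $\xi_i$.
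3. **Count**, for each site $(c,0)$ in block $i$. The payee acts at the site and the payer announces tally $i$. He pays $\Lambda$ if the payee voted the opposite sign.
4. **Order**, for each switch with data $o,\sigma$ and each $(c,j)$ with $\Delta=\Delta_o(c,j)\ne0$. If the payee turns the switch on, the payer acts at $(c^\sigma,j)$, and receives $\Delta$ if he votes. If he votes and $j=0$, he also reports. He then pays $\Delta\Lambda F_2$ unless his word is $\sigma\circ\eta$, where $\eta$ is the label of the line of $o$.
5. **Check**, for each assertion of each switch. If the payer turns the switch on, the payee announces the relevant tally. The payer pays $2\Lambda F_3$ if it contradicts the assertion.
6. **Idle**, for each switch. The payer pays $\Lambda F_3$ if he leaves it off.

The matrix $M$ of total net fines is antisymmetric.

The *ideal strategy* $u^\circ$ treats units independently. Tally $i$ announces $R_i$. A switch is on exactly when all its assertions hold, so $n_o$ switches with order $o$ are on. For $c$ in block $i$, the site $(c^{R_i},j)$ votes with probability $f(n_{c,j})$. If $j=0$, it votes $R_i$ and reports $R_i\circ A_c$.

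From here on, constants may depend on $n_0$.

**Lemma 5.** *For every context in the support of $\mathcal D_\theta$ and all large $\Lambda$, the distribution proportional to $\exp(-Mu^\circ)$ is within $O(e^{-\Lambda})$ of $u^\circ$. Its normalizing sum has logarithm $E_0+O(\Lambda e^{-\Lambda})$, where $E_0\ge0$ depends on neither the context nor $\theta$.*

*Proof.* We show that, against $u^\circ$, each non-ideal choice costs at least $\Lambda$ more than an ideal one.

*Sites.* Abstaining costs nothing. For the ideal vote, the Read fines paid and received cancel, and no Count fine is received. Vetoes cancel the Order fines of every line except the owner. So the ideal vote costs $n_0-n_{c,j}$, which gives the odds of $f(n_{c,j})$.

A different word gains at most $\Lambda$ from Count. At an unowned point it pays at least $\rho\Lambda F_1\ge2\Lambda$ more in Read. At an owned point it pays at least $\Lambda F_2$ in Order and saves at most $\Lambda F_1T$ in Read.

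*Tallies.* Every site votes with probability at least $\rho$, so a wrong tally pays at least $\Lambda\rho q^2$ in Count. It contradicts at most $K+1$ assertions of switches that are on. Now use (2).

*Switches.* We bound what a switch collects in Order. The unit bonuses total $O(1)\le\Lambda$ in absolute value.

The sites at which it demands $\sigma\circ\eta$ lie on an affine line of slope $\iota_\eta+\iota_\sigma$. Those that represent unowned points vote with total probability at most $q\rho$. A site that represents an owned point and reports a different word lies on the image of an active line with a different slope. There are at most $Z$ such sites.

So the total collected is at most $\Lambda(F_3-1)$ in absolute value. Being off costs $\Lambda F_3$. Being on costs nothing in Check if all assertions hold, and at least $2\Lambda F_3$ otherwise. The margin is at least $\Lambda$ in both cases.

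Finally, let $\hat u$ be the response. The logarithm of its normalizing sum is the entropy of $\hat u$ minus $\hat u^TMu^\circ$. Since $u^{\circ T}Mu^\circ=0$, this is the entropy of $u^\circ$ up to $O(\Lambda e^{-\Lambda})$. That entropy is a constant $E_0$, because the multiset of levels is constant. ∎

### Part 4: Simulation without the Key

**Lemma 6.** *There is a polynomial-time algorithm that takes a sign $R_0$, a list of at most $\kappa$ inner tests, and $O(d^2)$ samples. It outputs a context and an outcome for each test, with the following guarantees up to total variation $O(d^{-C-2})$.*

*(a) For real samples with $\theta_1=1$, the context follows $\mathcal D_\theta$ given $R_0$. Given the context, the outcomes are independent plays of $(u^\circ,u^\circ)$.*

*(b) For random samples, the law of the context does not depend on $R_0$ or on the tests.*

*Proof.* To encrypt $\pm\theta_l$ in a half that does not contain $l$, scan unused samples for $r$ that have first index $l$ and have $I$ inside that half. Keep their tuples $I$ and multiply their signs by $\pm1$. With $O(d^2)$ samples this fails with probability $e^{-\Omega(d)}$. Known signs are encrypted using $l=1$.

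With real samples, the tuples and noise have the same law whatever is requested. At cost $O(d^{-C-2})$, we may condition every block on correct decryption. With random samples, every ciphertext is uniform whatever is requested, which proves (b).

*The view.* Let $B_1$ contain block $0$ and one block for each test: that of its site, or, if it has no site, that of its switch's order. Define the *view* $V$ to consist of:

- the plaintexts of $B_1$;
- the contents of the slots whose switches occur in the tests;
- for each test with a site, two independent coins with that site's voting probability;
- for each test with a site $(c^{R_i},0)$, the report $A_c$, provided that both coins say "vote" or the test's slot holds an order whose line passes through $c$.

By inspection of the six tests, $V$ and the plaintexts of the slots in $V$ determine all outcomes.

Fix the plaintexts of $B_1$, which are independent of $\boldsymbol\eta$ and the configuration. Given the configuration, the probability of the observed slot contents is a constant times a product of falling factorials of the $n_o$ and of $K-\sum_on_o$. It has degree at most $\kappa$ and is divisible by $n_o$ for each observed order. The coins and reports add at most $3\kappa$ factors.

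So the probability of each value of $V$ is a linear combination of admissible products. Their $f$-factors and report factors lie in $B_1$. By Lemma 4(a), $V$ is independent of $\boldsymbol\eta$, and we draw it from its known law given $R_0$.

*The message.* By Lemma 4(b), the law of $U$ given $(V,\boldsymbol\eta)$ depends on $\boldsymbol\eta$ only through $\boldsymbol\eta_{B_1}$. Draw one set $U$ in advance for each possible value of $\boldsymbol\eta_{B_1}$. Let $B_2$ consist of $B_1$ and all blocks met by these sets. Then $|B_2|\le b^*$.

Given $V$ and one of these sets, the law of the message depends on $\boldsymbol\eta$ only through $\boldsymbol\eta_{B_2}$. Draw one message in advance for each value of $\boldsymbol\eta_{B_2}$, using the corresponding $U$. The entry of this table at the actual $\boldsymbol\eta_{B_2}$ has the correct law given $(V,\boldsymbol\eta)$.

*The ciphertexts.* For the slots in $V$, draw the plaintexts uniformly subject to $V$. Draw the remaining unassigned plaintexts of $B_2$ uniformly. Encrypt all known plaintexts. The outcomes are now determined.

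For $i\in B_2$, the label $\eta_i$ is now a known function of at most $T$ key bits. So each remaining sign of the message is a known function of at most $w$ key bits. We extend these functions arbitrarily to inputs on which decryption fails.

Encode each such sign by Lemma 2. Every resulting coordinate has the form $\pm\theta_l$, with $l=1$ for constants. Its group contains a block outside $B_2$ whose half does not contain $l$. Give the other unassigned blocks of the group uniform plaintexts and encrypt them. In the chosen block, encrypt the multiple $\pm\theta_l$ that makes the product correct.

The plaintexts are then uniform subject to the message and to $V$, exactly as under $\mathcal D_\theta$. ∎

### Part 5: The Full Game and the Reduction

In both regimes, chance picks a test called **Show** with probability $1/2$, and otherwise picks uniformly among the other tests.

**Regime (b).** Use the inner game. In Show, the min player announces tally $0$ and no fine is paid. Take $\Lambda=(C+3)\ln d$, and let $\lambda$ be a large constant multiple of $\Lambda$, so that $\|\phi\|_1\le1$.

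By Lemmas 5 and 1(b), the QRE is within $O(d^{-C-2})$ of $(u^\circ,u^\circ)$. To simulate a context with $k$ plays, draw $R_0$ and the chance moves, and apply Lemma 6.

**Regime (a).** Take $\lambda=d$, $\Lambda=\ln^2d$ and $\mu=\Lambda^3/d$. Each player has a *gate* at which he enters or stays out. All his inner units come after entering, and together with the gate they form one unit. The min player has a second unit, at which he may *challenge*. The tests are as follows.

- For each inner test, both players first act at their gates. If both enter, the inner test is played with its fine divided by $\mu$.
- For each player there is a test in which he acts at his gate and pays $E_0+\ln\frac{1-\mu}{\mu}$ if he enters.
- In Show, the min player receives $\Lambda$ if he challenges.
- For each site $(c,0)$ of block $0$ there is an *audit*. If the min player challenges and the max player then enters, the max player pays $\frac{\Lambda^2}{\mu}\cdot\frac\rho4$ and acts at the site. If he votes $+1$, he reports a word and also pays $\frac{\Lambda^2}{\mu}\big(\mathrm{dist}(\text{word},\xi_0)-\frac12\big)$.

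The depth is six. All fines have coefficients of total size $O(d/\Lambda)$, so $\|\phi\|_1\le1$ for large $d$. We exhibit an ideal profile for each value of $R_0$.

*Case $R_0=+1$.* There is no challenge. Each player enters with probability $\mu$ and then follows $u^\circ$. Against this profile, the expected inner fines are $Mu^\circ$. By Lemma 5, the logit response enters with odds $\frac{\mu}{1-\mu}\big(1+O(\Lambda e^{-\Lambda})\big)$, and after entering it is within $O(e^{-\Lambda})$ of $u^\circ$.

In block $0$, at most $Zq$ points are owned. The sites of the other points vote with probability $\rho$ and report $\xi_0$. By (2), a challenge therefore gains at most
$$\Lambda+\Lambda^2\Big(\frac{\rho q^2}4-\frac{\rho(q^2-Zq)}2+ZqT\Big)\le\Lambda-\Lambda^2\le-\Lambda.$$

*Case $R_0=-1$.* The min player challenges and the max player stays out. The min player's gate unit plays its logit response to this. That response does not depend on the context, and it enters with probability $O(\mu)$. Challenging gains $\Lambda$.

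Every word reported after a vote of $+1$ now differs from $\xi_0$. By entering, the max player would therefore lose at least $\Lambda^2/\mu$ in audits, and gain at most $O(\Lambda)$ in the inner tests.

In both cases, Lemma 1(b) places the QRE within $d^{-\omega(1)}$ of the ideal profile.

To simulate a context with $k$ plays, draw $R_0$ and run each ideal play until it ends or reaches an inner test. This needs nothing except $R_0$. Each play reaches an inner test with probability at most $\mu^2$. So more than $\kappa$ plays do so with probability at most
$$(k\mu^2)^{\kappa+1}\le(2\Lambda^6d^{-\gamma})^{\kappa+1}=O(d^{-C-2}).$$
Otherwise, Lemma 6 supplies the context and the remaining outcomes.

**The distinguisher.** Suppose a learner contradicts Theorem 2. In one *trial*, simulate $d^C$ contexts with their plays, and one fresh context. Run the learner. Show has two leaves, one for each value of $R_0$. Guess the fresh $R_0$ from the leaf to which the learner gives more mass.

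With real samples and $\theta_1=1$, the trial is within $o(1)$ of a true learning experiment. The correct leaf has probability $\frac12-o(1)$ and the other has probability $o(1)$. A wrong guess thus implies total variation at least $\frac14-o(1)$. By Markov's inequality, the guess is right with probability at least $0.6-o(1)$.

With random samples, Lemma 6(b) shows that the guess is right with probability $\frac12+o(1)$.

Run $d$ trials on disjoint samples, and accept if more than $55\%$ succeed. This uses $O(d^{C+3})\le d^s$ samples. Since $\theta_1=1$ with probability $1/2$, real samples are accepted with probability at least $\frac12-o(1)$. Random samples are accepted with probability $o(1)$. This contradicts Assumption 1 and proves Theorem 2. ∎
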